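# POLYNOMIAL RATES FOR ADDITIVE MODELS WITH ERRORS-IN-VARIABLES ON PINCHED SUPPORTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a covariate of a nonparametric additive model is measured with normal error, the available estimators of its component converge at logarithmic rates. This paper shows that the best possible rate depends on the shape of the joint support of the covariates. Suppose that the covariate density is bounded above and below on a known ellipsoid, and that at least two covariates are correctly measured. Let the component of interest have $s\ge2$ bounded derivatives and the others be Lipschitz. Scale the range of the latent covariate to $[-1,1]$, and let $R>0$ be the multiple correlation of the ellipsoid. Under a known normal error, the minimax uniform rate is $n^{-(s-1)/(2s+5)}$ on compact subintervals of $(-R,R)$. It is $(\log\log n/\log n)^{2s}$ on compact subintervals of $(-1,1)$ that leave $[-R,R]$. No polynomial rate is possible on a box, or on a convex support with only one correctly measured covariate. For $s=2$, the optimal rate $n^{-1/9}$ is attained without knowing the error distribution, provided it has eight moments. No instrument or repeated measurement is used.

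## 1. Introduction

Additive models are popular because each component can usually be estimated as well as a univariate regression function. For a mismeasured covariate this benchmark is poor: under normal error, the optimal univariate rate is a power of $\log n$ (Fan and Truong, 1993). It is therefore natural to ask whether the other covariates, normally treated as a nuisance, allow one to do better than the benchmark.

We study this question in the model of Dong, Otsu and Taylor (2022),

$$Y=\mu+g(X^*)+m_1(Z_1)+\cdots+m_D(Z_D)+U,\tag{1.1}$$

where $\mu,g,m_1,\dots,m_D$ are unknown. The covariates $Z=(Z_1,\dots,Z_D)$ are observed, while $X^*$ is seen only through

$$X=X^*+\epsilon\tag{1.2}$$

with a classical error $\epsilon$. Those authors assume that the density of $(X^*,Z)$ is bounded below on a box, and obtain a logarithmic rate for supersmooth errors. We ask what happens when the support is not a box.

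Consider an ellipsoid, scaled so that $X^*$ ranges over $[-1,1]$. Let $R>0$ be the multiple correlation of $X^*$ with $Z$ under the uniform distribution on it. Suppose that $D\ge2$, that $\epsilon$ is normal, and that $g$ has $s\ge2$ bounded derivatives. Over the class in Assumption 1 below, the minimax uniform rate for $g$ on a compact interval $\mathcal I\subset(-1,1)$ is

$$n^{-\frac{s-1}{2s+5}}\quad\text{if }\mathcal I\subset(-R,R),\qquad\qquad\Big(\frac{\log\log n}{\log n}\Big)^{2s}\quad\text{if }\mathcal I\not\subset[-R,R].\tag{1.3}$$

When $D=1$, no interval admits a polynomial rate. A second correctly measured covariate can thus change the rate from logarithmic to polynomial, although it brings another unknown function into the model.

The reason is geometric. Near the boundary of the support of $Z$, the conditional support of $X^*$ pinches to a point. If $D\geq 2$, these points sweep out the interval $[-R,R]$. One cannot simply regress on the boundary observations, because there $X^*$ is a linear function of $Z$ and the linear part of $g$ is confounded with the $m_d$. The slope has to come from the small remaining variation of $X^*$, observed through noise of fixed size. We determine the resulting rate for a general class of pinched supports, which includes order restrictions such as $Z_1\le X^*\le Z_2$.

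The closest rate results are those of Dong, Otsu and Taylor (2022) and Han and Park (2018). The latter treat ordinary smooth errors and take the univariate deconvolution rate as their benchmark. Neither paper exploits the shape of the support. The idea that additivity can replace an exclusion restriction is due to Ben-Moshe, D'Haultfœuille and Lewbel (2017), whose result for nonparametric $g$ concerns identification. Evdokimov and Zeleneev (2024) obtain polynomial rates with an excluded instrument and an error variance that tends to zero. Here the error distribution is fixed and every covariate enters the regression.

Our setting is also related to regression with an interval-valued covariate (Manski and Tamer, 2002), where the brackets are excluded from the regression, and to identification from sets of small probability (Khan and Tamer, 2010). To our knowledge, the dependence of the minimax rate in (1.1) on the shape of the support has not been studied.

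Section 2 describes the supports and the estimator. Section 3 gives the upper and lower bounds. Section 4 removes knowledge of the error distribution when $s=2$, and Section 5 concludes. The appendices contain the proofs.

**Notation.** We write $|A|$ for Lebesgue measure and $\|\cdot\|$ for the Euclidean or operator norm. The $L_p$-norm of a function or random variable is $\|\cdot\|_p$, and $\|f\|_{\mathcal I}=\sup_{\mathcal I}|f|$. The letters $c,C$ denote positive constants that do not depend on $n$. We write $a\asymp b$ if $ca\le b\le Ca$.

## 2. Setup and estimator

The support of $(X^*,Z)$ is a set of positive volume of the form

$$\mathcal S=\{(x,z):z\in\mathcal Z,\ |x-\tau(z)|\le\rho(z)\}\subset[-1,1]^{1+D},$$

where $\mathcal Z$, $\tau$ and $\rho\ge0$ are Borel. We call $[\tau(z)-\rho(z),\tau(z)+\rho(z)]$ the *fiber* over $z$. The set $\mathcal S$ is known, except in Theorem 5 (2). Fix a nondegenerate compact interval $\mathcal I\subset(-1,1)$, an integer $s\ge2$, and $B\ge2$.

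**Assumption 1.**

**(1):** The sample $\{Y_j,X_j,Z_j\}_{j=1}^n$ is i.i.d. from (1.1) and (1.2), and $\epsilon$ is independent of $(Y,X^*,Z)$. Also $E[U|X^*,Z]=0$ and $E[U^2|X^*,Z]\le B$.

**(2):** The density $f$ of $(X^*,Z)$ vanishes outside $\mathcal S$, and $B^{-1}\le|\mathcal S|f\le B$ on $\mathcal S$.

**(3):** $|\mu|\le B$, $g\in C^s[-1,1]$ with $\max_{0\le k\le s}\|g^{(k)}\|_\infty\le B$, and each $m_d$ is Lipschitz with constant $B$. The normalization is $\int_{\mathcal I}g=\int_{-1}^1m_d=0$.

No smoothness of $f$ is required. Let $\mathcal P$ be the class of models satisfying Assumption 1, with the distribution of $\epsilon$ held fixed. All $O_p$ statements are uniform over $\mathcal P$. We call $r_n$ a *lower bound* if, for some $c>0$,

$$\liminf_{n\to\infty}\ \inf_{\bar g}\ \sup_{\mathcal P}P\{\|\bar g-g\|_{\mathcal I}\ge cr_n\}\ge1/4,$$

where $\bar g$ ranges over all estimators. It is the *minimax rate* if, in addition, some estimator has error $O_p(r_n)$.

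The *pinch set* $\Pi$ consists of the points $x$ such that every neighborhood of $x$ meets arbitrarily short fibers. The next assumption is a quantitative form of $\mathcal I\subset\Pi$.

**Assumption 2.** There are $\nu,c_0,C_0>0$ and an open interval $\mathcal I^+\supset\mathcal I$ such that, for all sufficiently small $t>0$ and all $x\in\mathcal I^+$,

$$c_0t^\nu\le|\{z:(x,z)\in\mathcal S,\ \rho(z)\le t\}|\le C_0t^\nu.$$

For the polynomial lower bound we use the following condition.

**Assumption 3.** The function $\tau$ is affine, and $|\{(x,z)\in\mathcal S:\rho(z)\le t\}|=O(t^\nu)$ as $t\to0$.

By an *ellipsoid* we mean $\mathcal S=\{w:w'\Sigma^{-1}w\le1\}$, where $w=(x,z')'$ and $\Sigma$ is a positive definite correlation matrix. In that case

$$\tau(z)=\Sigma_{xz}\Sigma_{zz}^{-1}z,\qquad\rho(z)^2=(1-R^2)(1-z'\Sigma_{zz}^{-1}z),\qquad R^2=\Sigma_{xz}\Sigma_{zz}^{-1}\Sigma_{zx}.$$

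**Theorem 1.**

**(1):** *If $\mathcal S$ is a box, then $\Pi$ is empty. If $D=1$ and $\mathcal S$ is compact and convex, then $\Pi$ has at most two points.*

**(2):** *Let $D\ge2$ and $\mathcal S=\{\Phi\le0\}$, where $\Phi\in C^2(\mathbb R^{1+D})$ has Hessian eigenvalues between two positive constants. Let $\xi(z)$ minimize $\Phi(\cdot,z)$. Then $\Pi=\xi(\partial\mathcal Z)$. If $\mathcal I\subset\Pi$ contains no critical value of $\xi|_{\partial\mathcal Z}$, then Assumption 2 holds with $\nu=3$.*

**(3):** *For an ellipsoid with $D\ge2$, $\Pi=[-R,R]$. If $\mathcal I\subset(-R,R)$, then Assumptions 2 and 3 hold with $\nu=3$.*

**(4):** *For $\mathcal S=\{(x,z)\in[-1,1]^{1+D}:z_1\le x\le z_2\}$, Assumptions 2 and 3 hold with $\nu=2$ for every $\mathcal I$.*

An ordering as in (4) arises, for example, when actual work experience lies between tenure and potential experience, and all three affect wages.

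We now construct the estimator. Choose a threshold $t$ and a constant $L$. Divide $\mathcal I$ into $H=\lfloor|\mathcal I|/(Lt)\rfloor$ intervals of common length $h$, with left endpoints $x_1,\dots,x_H$. For small $t$ we have $Lt\le h\le2Lt$. The $i$-th *slab* consists of the observations with

$$\tau(Z_j)\in[x_i,x_i+h),\qquad\rho(Z_j)\le t.$$

Fix a slab, let $N$ be its size, and put

$$T_j=\{\tau(Z_j)-x_i\}/h,\qquad V_j=X_j^*-\tau(Z_j),\qquad W_j=X_j-\tau(Z_j)=V_j+\epsilon_j.$$

For $k,l=1,\dots,s-1$, define

$$a_{kj}(v)=T_j^{k-1}\frac vh,\qquad b_{lj}(v)=\frac{(T_j+v/h)^l-T_j^l}{l},\qquad\theta_l=\frac{h^lg^{(l)}(x_i)}{(l-1)!}.$$

Taylor's theorem gives

$$Y_j=\sum_l\theta_lb_{lj}(V_j)+\Big\{\mu+g(x_i)+\sum_l\frac{\theta_lT_j^l}{l}+\sum_dm_d(Z_{d,j})\Big\}+O(h^s)+U_j.\tag{2.1}$$

We remove the term in braces by fixed effects. Divide $[-1,1]$ into $\lceil h^{-s}\rceil$ equal bins. Let $M$ be the $N\times N$ orthogonal projection that gives the residuals from a regression on $1,T_j,\dots,T_j^{s-1}$ and the bin indicators of each $Z_{d,j}$.

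We then use the $a_{kj}(V_j)$ as instruments in (2.1). For a polynomial $q$ of degree at most $s$, let $q^\circ$ be the polynomial satisfying $E[q^\circ(v+\epsilon)]=q(v)$ for all $v$. It is found by solving a triangular system in the first $s$ moments of $\epsilon$. Set

$$\hat G_{kl}=\frac1N\Big\{\sum_{j\ne j'}M_{jj'}\,a^\circ_{kj}(W_j)\,b^\circ_{lj'}(W_{j'})+\sum_jM_{jj}\,(a_{kj}b_{lj})^\circ(W_j)\Big\},$$

$$\hat C_k=\frac1N\sum_{j,j'}M_{jj'}\,a^\circ_{kj}(W_j)\,Y_{j'}.$$

Let $\hat\theta=\hat G^{-1}\hat C$, with $\hat\theta=0$ if this is undefined. The estimator $\hat g$ is the continuous function with $\int_{\mathcal I}\hat g=0$ and

$$\hat g'(x)=\frac1h\sum_{l=1}^{s-1}\hat\theta_l\Big(\frac{x-x_i}{h}\Big)^{l-1},\qquad x_i<x<x_i+h.\tag{2.2}$$

**Remark 1.** [Known ingredients] The correction $q\mapsto q^\circ$ is standard in polynomial errors-in-variables regression; see Cheng and Schneeweiss (1998). Treating the diagonal of a projection separately is familiar from jackknife instrumental variables (Angrist, Imbens and Krueger, 1999).

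## 3. Asymptotic properties

### 3.1. Inside the pinch set

The upper bound needs only moments of the error.

**Assumption 4.** $E|\epsilon|^{4s}<\infty$, and the first $s$ moments of $\epsilon$ are known.

**Theorem 2.** *Suppose Assumptions 1, 2 and 4 hold.*

**(1):** *If $t\asymp n^{-1/(2s+2+\nu)}$ and $L$ is a sufficiently large constant, then*

$$\|\hat g-g\|_{\mathcal I}=O_p\big(n^{-\frac{s-1}{2s+2+\nu}}\big).$$

**(2):** *If $m_1,\dots,m_D$ are known, there is an estimator with uniform error $O_p(n^{-s/(2s+2+\nu)})$ on $\mathcal I$.*

The rate in (1) can be read as follows. A slab has $N\asymp nh^{1+\nu}$ observations, and the usable variation of $X^*$ has variance of order $h^2$. The local slope therefore has standard error of order $h^{-2}N^{-1/2}$. Integrating over independent slabs gives a stochastic error of order $h^{-2}(nh^\nu)^{-1/2}$, which is balanced against a bias of order $h^{s-1}$. The error behaves like a partial sum process, so the uniform norm costs no logarithmic factor.

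This rate cannot be improved for smooth errors.

**Assumption 5.** The error has a positive, infinitely differentiable density $f_\epsilon$ with integrable derivatives, and $\int(f_\epsilon')^2/f_\epsilon<\infty$.

**Theorem 3.** *Under Assumptions 1, 3 and 5, $n^{-(s-1)/(2s+2+\nu)}$ is a lower bound. Hence it is the minimax rate under Assumptions 1–5.*

Normal and logistic errors satisfy Assumption 5. The proof perturbs the regression function and the covariate density together, as in Robins et al. (2009), and matches moments by duality, as in Lepski, Nemirovski and Spokoiny (1999). The additional difficulty here is that a single function $g$ must hide a change of slope on fibers of many different lengths. A truncated Weierstrass function achieves this.

**Remark 2.** [Failure of the oracle property] In the error-free model, a component can be estimated as well as if the others were known (Horowitz and Mammen, 2004). Under Assumptions 1–5, Theorems 2 (2) and 3 show that no estimator has this property uniformly over $\mathcal P$, even in rate. The loss is a power of $n$, although the lower bound uses only linear $m_d$. We do not claim that the rate in Theorem 2 (2) is optimal.

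### 3.2. Outside the pinch set

**Theorem 4.** *Suppose Assumption 1 holds and $\epsilon\sim N(0,\sigma^2)$ with $\sigma>0$ known.*

**(1):** *If $\mathcal I\not\subset\Pi$, then $(\log\log n/\log n)^{2s}$ is a lower bound.*

**(2):** *If $\mathcal S$ is an ellipsoid with $D\ge2$ and $R>0$, then for every $\mathcal I$ some estimator has uniform error $O_p((\log\log n/\log n)^{2s})$.*

By Theorems 1 (1) and 4 (1), polynomial rates under normal error are impossible on a box, and on every compact convex support with $D=1$. For ellipsoids, Theorems 1–4 give the result announced in the introduction.

**Corollary 1.** *Suppose Assumption 1 holds, $\epsilon$ has a known normal distribution, and $\mathcal S$ is an ellipsoid with $D\ge2$ and $R>0$. Then the minimax rate is given by (1.3).*

**Remark 3.** [Comparison with existing rates] For normal errors and their Sobolev index $\alpha=2$, the first-stage estimator of Dong, Otsu and Taylor (2022) has uniform rate $(\log n)^{-3/5}$. For $s=2$ we obtain $n^{-1/9}$ inside $(-R,R)$ on an ellipsoid, and $n^{-1/8}$ under an ordering. The classes are not nested, since theirs requires a density that is smooth in $x$ and positive on a box. The scale $\log\log n/\log n$ is known from deconvolution of compactly supported densities (Meister, 2007). The exponent $2s$ appears because polynomials of degree $K$ resolve distances of order $K^{-2}$ at the ends of a fiber.

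## 4. Case of unknown measurement error distribution

### 4.1. Setup and estimator

Let $s=2$. The error then enters the estimator essentially through its variance. This variance is the same on short and long fibers, so it can be differenced out. This is a local version of identification through heteroskedasticity (Rigobon, 2003; Lewbel, 2012), with the heteroskedasticity supplied by the shape of the support.

Fix $\lambda\in(0,1)$. The *core* of a slab consists of its observations with $\rho(Z_j)\le\lambda t$. Let $M_0$ be the analog of $M$ for the core, padded with zeros. For vectors $u,v$ indexed by the slab, put

$$\langle u,v\rangle=\frac{u'Mv}{\operatorname{tr}M}-\frac{u'M_0v}{\operatorname{tr}M_0}.$$

Define $\check g$ as the continuous function with $\int_{\mathcal I}\check g=0$ and

$$\check g'(x)=\langle X,Y\rangle/\langle X,X\rangle,\qquad x_i<x<x_i+h.\tag{4.1}$$

Here $X$ and $Y$ are the data vectors of the slab, and an undefined ratio is set to zero.

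For an ellipsoid, it is enough to know the support of the observed covariates. Put $\rho_Z(z)=(1-z'\Sigma_{zz}^{-1}z)^{1/2}$. Let $\hat\tau$ be the least squares fit of $X$ on $(1,Z)$ among the observations in the first half of the sample with $\rho_Z(Z_j)\le n^{-1/5}$. Let $\check g_Z$ be the estimator (4.1) computed from the second half, with $(\hat\tau,\rho_Z)$ in place of $(\tau,\rho)$.

### 4.2. Asymptotic properties

**Theorem 5.** *Suppose Assumption 1 holds with $s=2$, $E\epsilon^8<\infty$, and $L\ge32$ is fixed.*

**(1):** *Suppose Assumption 2 holds and $t\asymp n^{-1/(6+\nu)}$. If $\lambda$ is below a threshold depending only on $B$, $\nu$ and $C_0/c_0$, then $\|\check g-g\|_{\mathcal I}=O_p(n^{-1/(6+\nu)})$.*

**(2):** *Suppose $\mathcal S$ is an ellipsoid with $D\ge2$, $\mathcal I\subset(-R,R)$, $E\epsilon=0$, and $t\asymp n^{-1/9}$. If $\lambda$ is below a threshold depending only on $B$, then $\|\check g_Z-g\|_{\mathcal I}=O_p(n^{-1/9})$.*

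Thus $\check g_Z$ uses neither the error distribution nor the location and length of the fibers. By Theorem 3, it attains the rate that is optimal when all of these are known and the error is normal.

## 5. Conclusion

In an additive model with a mismeasured covariate, the shape of the support can decide between polynomial and logarithmic rates. Under normal error, a polynomial rate on an interval requires the interval to lie in the pinch set. Assumption 2 is sufficient for such a rate, and the exponent is exact under Assumption 3.

Several questions remain. We have not treated intervals in $[-R,R]$ that touch $\pm R$, the optimal exponent for non-affine $\tau$, or the optimal rate for unknown errors when $s>2$. Our lower bounds use rough covariate densities and disturbances that are only mean independent, so stronger assumptions may permit faster rates. We have also not studied the data-driven choice of $t$ or finite sample performance.

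## Appendix A. Proofs for Section 2

### A.1. Proof of Theorem 1

(1) On a box, $\rho$ is a positive constant. For a compact convex set in the plane, $\tau+\rho$ and $\rho-\tau$ are concave and upper semicontinuous on the compact interval $\mathcal Z$, hence continuous. So $\Pi=\{\tau(z):\rho(z)=0\}$. The concave function $\rho$ is not identically zero, so it can vanish only at the endpoints of $\mathcal Z$.

(2) Put $\phi(z)=\Phi(\xi(z),z)$. Both $\xi$ and $\phi$ are $C^1$. The function $\phi$ is convex and coercive with a negative minimum, and $\mathcal Z=\{\phi\le0\}$. In particular, $\nabla\phi\ne0$ on $\partial\mathcal Z$.

Since $\Phi(x,z)-\phi(z)\asymp\{x-\xi(z)\}^2$, we have $\rho^2\asymp-\phi$, and so $\Pi=\xi(\partial\mathcal Z)$. For suitable constants, the set in Assumption 2 lies between

$$\{|x-\xi|\le ct,\ c't^2\le-\phi\le2c't^2\}\quad\text{and}\quad\{|x-\xi|\le2t,\ 0\le-\phi\le Ct^2\}.$$

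The gradients of $\xi$ and $\phi$ are linearly independent on the compact set $\{\xi\in\mathcal I,\phi=0\}$. Cover this set by finitely many coordinate boxes in which $(\xi,\phi)$ are the first two coordinates. Their images cover $\mathcal I\times\{0\}$. Hence every small rectangle near $\mathcal I\times\{0\}$ has a preimage whose volume is comparable to its area. Both displayed sets therefore have volume of order $t^3$.

(3) After a linear change of variables $z\mapsto u$, $\mathcal Z$ is the unit ball, $\xi=\tau=Ru_1$, and $\rho^2=(1-R^2)(1-\|u\|^2)$. On the unit sphere, $Ru_1$ has range $[-R,R]$ and critical values $\pm R$, so (2) applies. The shell $\{\rho\le t\}$ has volume $O(t^2)$ and its fibers have length at most $2t$. This gives Assumption 3.

(4) Here $\tau=(z_1+z_2)/2$ and $\rho=(z_2-z_1)/2$. If $|x|+2t\le1$, the set in Assumption 2 is the product of the triangle $\{|x-\tau|\le\rho\le t\}$ and $[-1,1]^{D-2}$. For any $x$ it is contained in that product. ∎

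## Appendix B. Proofs for Section 3

### B.1. Proof of Theorem 2

For use in Appendix C, we allow $\tau$ in the construction to be replaced by a function $\tau_n$ as in Lemma 1. Then $|V_j|\le2t\le h$ for large $n$.

Condition on $Z_1,\dots,Z_n$ in the event of Lemma 1. All expectations below are conditional. The slabs are then independent, $M$ is fixed, and $N\asymp h^{-2s-1}$. Put $G=E\hat G$ and $e=\hat C-\hat G\theta$. We first show that, uniformly over slabs,

$$\|G^{-1}\|\le C,\qquad E\|\hat G-G\|^4\le Ch^2,\qquad\|Ee\|\le Ch^s,\qquad E\|e\|^2\le Ch^{2s-1}.\tag{B.1}$$

**Step 1: Invertibility.** Let $\mathbf a$ and $\mathbf b$ be the $N\times(s-1)$ matrices with entries $a_{kj}(V_j)$ and $b_{lj}(V_j)$. Integrating out the $\epsilon_j$ gives $G=N^{-1}E[\mathbf a'M\mathbf b]$.

For a unit vector $u$, put $q(T)=\sum_ku_kT^{k-1}$. Then

$$(\mathbf au)_j=q(T_j)\frac{V_j}h,\qquad(\mathbf bu)_j=\int_{T_j}^{T_j+V_j/h}q.$$

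Hence $|(\mathbf au)_j|\le C_st/h$ and $|(\mathbf bu-\mathbf au)_j|\le C_s(t/h)^2$, where $C_s$ depends only on $s$.

The conditional density of $X^*$ given $Z$ is at least $B^{-2}$ times the uniform density on the fiber. So $\operatorname{Var}(V_j)\ge\rho(Z_j)^2/(3B^2)$. Since $M$ is positive semidefinite and the $V_j$ are independent,

$$E[(\mathbf au)'M\mathbf au]\ge h^{-2}\sum_jM_{jj}\,q(T_j)^2\operatorname{Var}(V_j).$$

Lemma 1 now gives

$$u'Gu\ge(t/h)^2\{c_1/(3B^2)-C_s^2/L\}.$$

The constant $c_1$ does not depend on $L$. The first bound in (B.1) follows for large fixed $L$.

**Step 2: Moments.** Each $m_d$ is within $2Bh^s$ of a function that is constant on bins. By (2.1), $M(Y-\mathbf b\theta)=M(r+U)$ with $\max_j|r_j|\le Ch^s$. Thus $Ee=N^{-1}E[\mathbf a'Mr]=O(h^s)$.

If $q(v)$ is a polynomial in $v/h$ of degree $k\le s$ with bounded coefficients, then $\|q^\circ(W_j)\|_4\le Ch^{-k}$. Lemma 2 gives

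$$\|\hat G_{kl}-G_{kl}\|_4\le Ch^{-s}N^{-1/2}\le Ch^{1/2}.$$

The variable $e_k$ also has the form in Lemma 2, with

$$\xi_j=a_{kj}^\circ(W_j),\qquad\eta_j=Y_j-\sum_l\theta_lb_{lj}^\circ(W_j),\qquad\zeta_j=\xi_jY_j-\sum_l\theta_l(a_{kj}b_{lj})^\circ(W_j).$$

We have $|\theta_l|\le Bh^l$, and $\epsilon_j$ is independent of $Y_j$. So the three $L_2$-norms are $O(h^{-1})$, $O(1)$ and $O(h^{-1})$. Hence $\operatorname{Var}(e_k)\le Ch^{-2}/N\le Ch^{2s-1}$, which completes (B.1).

**Step 3: Summation over slabs.** This step uses only (B.1) and independence. Recall that $H\asymp1/h$. By Markov's inequality and a union bound, with probability $1-O(h)$ all the matrices $\hat G$ have uniformly bounded inverses. On this event,

$$\hat\theta-\theta=G^{-1}(e-Ee)+G^{-1}Ee+\hat G^{-1}(G-\hat G)G^{-1}e.$$

By Kolmogorov's inequality, the largest partial sum over slabs of the first term is $O_p((Hh^{2s-1})^{1/2})=O_p(h^{s-1})$. The second term contributes $O(Hh^s)$. The third contributes $O_p(Hh^s)$, since

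$$E[\|\hat G-G\|\,\|e\|]\le Ch^{1/2}h^{s-1/2}.$$

Restoring the slab index, we obtain

$$\max_{k\le H}\Big\|\sum_{i\le k}(\hat\theta^{(i)}-\theta^{(i)})\Big\|=O_p(h^{s-1}).$$

For $x=x_k+hT$ with $0\le T\le1$, Taylor's theorem gives

$$g(x)-g(x_1)=\sum_{i<k}\sum_l\frac{\theta_l^{(i)}}l+\sum_l\frac{\theta_l^{(k)}T^l}l+O(Hh^s).$$

The same identity holds for $\hat g$ and $\hat\theta$ with no remainder. So the oscillation of $\hat g-g$ on $\mathcal I$ is $O_p(h^{s-1})$. Its integral is zero, and (1) follows.

**Step 4: Known $m_d$.** Keep the same slabs. For $k,l=0,\dots,s-1$, put $p_{lj}(v)=(T_j+v/h)^l$ and redefine

$$\hat G_{kl}=\frac1N\sum_jT_j^kp_{lj}^\circ(W_j),\qquad\hat C_k=\frac1N\sum_jT_j^k\Big\{Y_j-\sum_dm_d(Z_{d,j})\Big\}.$$

Let $\theta$ now contain the Taylor coefficients of $\mu+g$ in the variable $(x-x_i)/h$.

Lemma 1 gives $u'Gu\ge c_1-C_s/L$ for unit vectors $u$. As in Step 2, using Lemma 2 with the identity matrix,

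$$E\|\hat G-G\|^4\le Ch^2,\qquad\|Ee\|\le Ch^s,\qquad E\|e-Ee\|^2\le C/N\le Ch^{2s+1}.$$

Summing the last bound over slabs shows that the largest $\|e\|$ is $O_p(h^s)$. As in Step 3, the matrices $\hat G^{-1}$ are uniformly bounded with probability tending to one. The piecewise polynomial with coefficients $\hat G^{-1}\hat C$ is therefore uniformly within $O_p(h^s)$ of $\mu+g$. Centering it proves (2). ∎

### B.2. Proof of Theorem 3

Let $t=n^{-1/(2s+2+\nu)}$, and fix an integer $K>3(2s+2+\nu)$. Take $\Lambda$ and $\Gamma_\kappa$ from Lemma 4, where $\kappa$ is the least integer with $2^\kappa\ge\Lambda/t$. For small constants $\delta_0,\delta>0$, put

$$g_0=\delta_0t^{s-3/2}\Gamma_\kappa,\qquad w(x,z)=\delta t^{s-1}\{x-\tau(z)\}.$$

The derivatives of $g_0$ of orders $0,\dots,s$ are bounded by $\delta_0t^{s-3/2}\sum_{k\le\kappa}2^{k(s-3/2)}\le C\delta_0$. Since $\tau$ is affine, $g_0\pm w$ are additive. After centering, their components satisfy Assumption 1 (3), and the first components satisfy

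$$\|g_+-g_-\|_{\mathcal I}=\delta|\mathcal I|t^{s-1}.$$

**Step 1: Long fibers.** Let $\mathcal Z'=\{\rho>t\}$. Divide each fiber over $\mathcal Z'$ into the least number of equal intervals $J$ of length at most $t^{1/3}$. Either $|J|=2\rho(z)$ or $|J|\ge t^{1/3}/2$. In both cases, for small $t$,

$$|J|\ge t,\qquad|J|^{3/2}\ge t^{1/2}\rho(z)/3.$$

For polynomials $q_1,q_2$ of degree less than $K$, Lemma 4 gives

$$\int_J|q_1+g_0q_2|\ge c\delta_0t^{s-1}\rho(z)\int_J|q_2|.$$

Since $|w|\le\delta t^{s-1}\rho(z)$, condition (D.1) holds when $\delta/\delta_0$ is small. Lemma 3 then provides two models in $\mathcal P$. The $L_1$-distance between their observable densities $p_\pm$, restricted to $z\in\mathcal Z'$, is $O(t^{K/3})=o(1/n)$.

**Step 2: Short fibers.** If $\rho=\rho(z)\le t$, both covariate densities equal $1/|\mathcal S|$ on the fiber. Write $x'=x-\tau(z)$. Then

$$p_\pm(y,x,z)\ge\frac1{4|\mathcal S|}\int_{-\rho}^\rho f_\epsilon(x'-v)\,dv.$$

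Integration by parts gives

$$|p_+-p_-|=\frac{\delta t^{s-1}}{|\mathcal S|}\Big|\int_{-\rho}^\rho vf_\epsilon(x'-v)\,dv\Big|\le\frac{\delta t^{s-1}\rho^2}{2|\mathcal S|}\int_{-\rho}^\rho|f_\epsilon'(x'-v)|\,dv.$$

By the Cauchy–Schwarz inequality and Assumption 5,

$$\int\frac{(p_+-p_-)^2}{p_+}\,dx\le C\delta^2t^{2s+2}\rho(z).$$

By Assumption 3, the integral of the right side over $\{\rho\le t\}$ is at most $C\delta^2t^{2s+2+\nu}=C\delta^2/n$.

**Step 3: Conclusion.** Steps 1 and 2 give $\int(\sqrt{p_+}-\sqrt{p_-})^2\le\{C\delta^2+o(1)\}/n$. For small $\delta$, the total variation distance between the two laws of the sample is eventually at most $1/2$. Any estimator therefore has error at least $\|g_+-g_-\|_{\mathcal I}/2$ with probability at least $1/4$ under one of the two models. ∎

### B.3. Proof of Theorem 4

**Proof of (1).** There are an open interval $\mathcal N\subset\mathcal I$ and $\rho_0>0$ such that every fiber meeting $\mathcal N$ has $\rho\ge\rho_0$. Choose a nonzero smooth $\chi$ supported in $\mathcal N$, with $|\chi|\le1$ and $\int\chi=0$. Put

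$$K=\Big\lceil\frac{3\log n}{\log\log n}\Big\rceil,\qquad\omega=\Lambda K^2,\qquad g_0(x)=\omega^{-s}\cos\omega x,\qquad w=\delta\omega^{-s}\chi(x).$$

Take $\mathcal Z'=\{\rho\ge\rho_0\}$ and leave its fibers undivided. By Lemma 5, condition (D.1) holds for large fixed $\Lambda$ and small fixed $\delta$.

For large $n$, Lemma 3 gives two models in $\mathcal P$, and they agree on the remaining fibers. The normal density satisfies $\|f_\epsilon^{(K)}\|_1\le\sigma^{-K}\sqrt{K!}$. Hence

$$\|p_+-p_-\|_1\le C^K/\sqrt{K!}=n^{-3/2+o(1)}.$$

Since $\|g_+-g_-\|_{\mathcal I}\asymp K^{-2s}$, the claim follows as in Step 3 of B.2.

**Proof of (2).** Put $K=\lfloor\log n/(4\log\log n)\rfloor$ and $\ell=K^{-2}$. Divide $[-1,1]^D$ into cubes $A$ with side of order $\ell^s$.

**Step 1: Moment fitting.** Consider the $n^{o(1)}$ moments

$$E[Y^i(X^*)^k\mathbb I\{Z\in A\}],\qquad i=0,1,\quad0\le k\le K.$$

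Replacing $(X^*)^k$ by the scaled Hermite polynomial $\sigma^kHe_k(X/\sigma)$ gives unbiased sample averages. Given $X^*=x$, this polynomial has second moment

$$\sum_{j=0}^k\binom kj^2j!\,\sigma^{2j}x^{2(k-j)}\le C^KK!=n^{1/4+o(1)}.$$

So, with probability tending to one, all the moments are estimated within $n^{-1/4}$.

Fix a countable subset of $\mathcal P$ whose moment vectors are dense among those of $\mathcal P$. Select its first element whose moments are within $2n^{-1/4}$ of the estimates, or its first element if none is. It suffices to show that two models whose moments differ by at most $3n^{-1/4}$ satisfy $\|g-\tilde g\|_{\mathcal I}\le C\ell^s$. Tildes denote the second model.

**Step 2: Ends of a fiber.** Fix $\rho_0>0$, a point $z$ with $\rho(z)\ge\rho_0$, and the cube $A$ containing it. Let $[x_-,x_+]$ be the smallest closed interval containing all fibers over $A$. The endpoints of each such fiber are within $C\ell^s$ of $x_\pm$. Put $f_A(x)=|A|^{-1}\int_Af(x,z')\,dz'$ and $y=(x_+-x)/\ell$.

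Let $P$ be the Taylor polynomial of degree $s-1$ at $x_+$ of $\mu+g(\cdot)+\sum_dm_d(z_d)$. Put $\Delta=P-\tilde P$, and let $\|\Delta\|$ be the norm of its coefficients as a polynomial in $y$. With $k=\lfloor K/(2s+2)\rfloor$, define

$$\varpi(x)=\Big\{\frac{\sin(k\vartheta/2)}{k\sin(\vartheta/2)}\Big\}^{4s+2},\qquad\sin^2\frac\vartheta2=\frac{x_+-x}{x_+-x_-}.$$

This is a polynomial in $x$ of degree at most $K-2s$. On $[x_-,x_+]$ it satisfies $0\le\varpi\le C(1+y)^{-2s-1}$, and $\varpi\ge c$ when $y\le\rho_0$. Consider the identity

$$\int\varpi\Delta^2f_A=\int\varpi\Delta(Pf_A-\tilde P\tilde f_A)+\int\varpi\Delta\tilde P(\tilde f_A-f_A).\tag{B.2}$$

For large $n$, $f_A\ge c$ when $\rho_0/2\le y\le\rho_0$. So the left side is at least $c\ell\|\Delta\|^2$.

Over $A$, the two regression functions differ from $P$ and $\tilde P$ by at most $C\ell^s(1+y)^s$. Substituting them in the first term on the right costs at most

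$$C\ell^s\|\Delta\|\int_{x_-}^{x_+}(1+y)^{-2}dx\le C\ell^{s+1}\|\Delta\|.$$

After this substitution, the right side of (B.2) is $|A|^{-1}$ times a linear combination of moment differences. Its coefficients are those of $\varpi\Delta$ and $\varpi\Delta\tilde P$. These polynomials have degree at most $K$ and are bounded by $C\|\Delta\|$ on $[x_-,x_+]$. By Chebyshev expansion, their coefficients are at most $C^K\|\Delta\|$. The linear combination therefore contributes at most $n^{-1/4+o(1)}\|\Delta\|$.

It follows that $|\Delta(x_+)|\le\|\Delta\|\le C\ell^s$. The same argument applies at $x_-$. Subtracting the two results eliminates $\mu$ and the $m_d$. So $\gamma=g-\tilde g$ satisfies

$$|\gamma(\tau(z)+\rho(z))-\gamma(\tau(z)-\rho(z))|\le C\ell^s\quad\text{whenever }\rho(z)\ge\rho_0.\tag{B.3}$$

**Step 3: Covering $\mathcal I$.** Since $D\ge2$, the pairs $(\tau,\rho)$ fill the open set

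$$\{\rho>0,\ \tau^2/R^2+\rho^2/(1-R^2)<1\}.$$

On this set, $\tau+\rho$ takes every value in $(-R,1)$, and $\tau-\rho$ takes every value in $(-1,R)$. Thus each $x\in\mathcal I$ is an endpoint of a fiber, and this endpoint can be moved through a neighborhood of $x$ with the other endpoint fixed. By (B.3), the oscillation of $\gamma$ on that neighborhood is $O(\ell^s)$. Compactness of $\mathcal I$ and $\int_{\mathcal I}\gamma=0$ complete the proof. ∎

## Appendix C. Proofs for Section 4

### C.1. Proof of Theorem 5

(1) Condition as in B.1, again allowing $\tau_n$ in place of $\tau$. Both projections annihilate constants and $(T_j)$. So we may replace $X$ by $W$ in (4.1) and assume $E\epsilon=0$. Put

$$\hat G=\langle W,W\rangle/h^2,\qquad\hat C=\langle W,Y\rangle/h,\qquad\theta=hg'(x_i).$$

By Step 3 of B.1, it suffices to verify (B.1) with $s=2$.

By Lemma 1, the slab and its core both have size of order $h^{-5}$, and each trace is at least half the corresponding size. We have

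$$E[W'MW]=E[V'MV]+\operatorname{Var}(\epsilon)\operatorname{tr}M,$$

and likewise for $M_0$. The error variance therefore cancels, and $G=h^{-2}E\langle V,V\rangle$. In the core, $|V_j|\le2\lambda t$ for large $n$. As in Step 1 of B.1,

$$G\ge(t/h)^2\{c_1/(3B^2)-8\lambda^2\}.$$

This is bounded away from zero if $\lambda^2<c_1/(24B^2)$.

The same cancellation gives $Ee=h^{-1}E\langle V,r\rangle=O(h^2)$, with $r$ as in Step 2 of B.1. Finally, Lemma 2, applied to the slab and to its core, gives

$$\|\hat G-G\|_4\le Ch^{-2}h^{5/2},\qquad\|e-Ee\|_2\le Ch^{-1}h^{5/2}.$$

This proves (B.1).

(2) Use the coordinates $u$ of A.1. With probability tending to one, the pilot regression has of order $n^{2/5}$ observations. The density of $u$ among them is within a factor $B^2$ of a rotation invariant density on $\{1/2\le\|u\|\le1\}$. So the sample second moment matrix of $(1,Z)$ has a bounded inverse with probability tending to one. For these observations, $X=\tau(Z)+V+\epsilon$ with $|V|\le n^{-1/5}$. Hence $\sup_{\mathcal Z}|\hat\tau-\tau|=O_p(n^{-1/5})$.

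Condition on the first half of the sample, on the event that this error is at most $n^{-1/6}=o(t)$. Using $\rho_Z$ amounts to using $\rho$ with threshold $t\sqrt{1-R^2}$ and constant $L/\sqrt{1-R^2}$. The proof of (1) therefore applies with $\tau_n=\hat\tau$ and $\nu=3$.

It remains to check the threshold for $\lambda$. The image of Lebesgue measure under $u\mapsto(\tau,\rho)$ has density proportional to

$$\rho\,\{1-\tau^2/R^2-\rho^2/(1-R^2)\}^{(D-3)/2}.$$

So the volume in Assumption 2 equals $v(x)t^3\{1+o(1)\}$ uniformly near $\mathcal I$, with $v$ positive and continuous. By the last sentence of Lemma 1, we may take $C_0/c_0=2$ for every slab. Then $c_1$ depends only on $B$. ∎

## Appendix D. Lemmas

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, $t\asymp n^{-1/(2s+2+\nu)}$, and $L\ge16s$ and $\lambda\in(0,1]$ are fixed. Form the slabs using a nonrandom $\tau_n$ with $\sup_{\mathcal Z}|\tau_n-\tau|=o(t)$. With probability tending to one, the following statements hold in every slab.*

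**(1):** *The slab and its core have sizes of order $h^{-2s-1}$. The traces of $M$ and $M_0$ are at least half these sizes.*

**(2):** *For every $q(T)=\sum_{k=0}^{s-1}u_kT^k$,*

$$\frac1N\sum_jM_{jj}\,q(T_j)^2\rho(Z_j)^2\ge c_1t^2\|u\|^2.$$

*Here $c_1>0$ depends only on $s,B,\nu$ and $C_0/c_0$. For the $i$-th slab, Assumption 2 is used only for $|x-x_i|\le2h$ and thresholds at most $t$.*

*Proof.* For large $n$, $\rho(Z)\le t$ implies $|X^*-\tau_n(Z)|\le2t\le h/(8s)$. So a slab has probability at most $2BC_0ht^\nu/|\mathcal S|$.

Divide $[x_i,x_i+h)$ into $2s$ equal parts, and put $\lambda_0=(c_0/(2C_0))^{1/\nu}$. For each part $J$ and each $t'\in\{t,\lambda t\}$, restricting $X^*$ to the middle half of $J$ gives

$$P\{\tau_n(Z)\in J,\ \lambda_0t'<\rho(Z)\le t'\}\ge\frac{c_0h(t')^\nu}{8sB|\mathcal S|}.$$

These events and the slabs define $O(1/h)$ binomial counts, with means of order $nh^{1+\nu}\asymp h^{-2s-1}$. By Chebyshev's inequality, all are within a factor two of their means with probability tending to one. Moreover,

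$$\sum_j(1-M_{jj})\le s+D\lceil h^{-s}\rceil=o(h^{-2s-1}),$$

and the same holds for the core. This proves (1).

For (2), take every second part. On the scale of $T$, these are $s$ intervals separated by $1/(2s)$. On at least one of them $\inf|q|\ge c_s\|u\|$, for a small constant $c_s$ depending only on $s$. Otherwise, Lagrange interpolation at one point from each interval would give a coefficient norm smaller than $\|u\|$. That interval contains a fixed fraction of the slab with $\rho(Z_j)>\lambda_0t$. This proves (2) without the factors $M_{jj}$. By the last display, inserting them changes the left side by $o(t^2)\|u\|^2$. ∎

**Lemma 2.** *Let $(\xi_j,\eta_j,\zeta_j)$, $j\le N$, be independent random vectors, and let $M$ be a fixed orthogonal projection. Put*

$$Q=\frac1N\Big\{\sum_{j\ne j'}M_{jj'}\xi_j\eta_{j'}+\sum_jM_{jj}\zeta_j\Big\}.$$

*Then, for $p=2,4$,*

$$\|Q-EQ\|_p\le CN^{-1/2}\Big\{\max_j\|\xi_j\|_p\max_j\|\eta_j\|_p+\max_j\|\zeta_j\|_p\Big\}.$$

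*Proof.* By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum d_j\|_p^2\le C\sum\|d_j\|_p^2$.

Let $A$ be $M$ with its diagonal set to zero. Then $\|A\|\le2$ and $\sum A_{jj'}^2\le N$. With tildes denoting centered variables,

$$N(Q-EQ)=\tilde\xi'A\,E\eta+(E\xi)'A\tilde\eta+\sum_jM_{jj}\tilde\zeta_j+\tilde\xi'A\tilde\eta.$$

The martingale inequality bounds the first three terms directly. Split the last term into the sums over $j<j'$ and $j>j'$. Each is a martingale in the larger index. Applying the inequality to the outer sum and then to the inner sum bounds its squared norm by $C\sum A_{jj'}^2\|\xi_j\|_p^2\|\eta_{j'}\|_p^2$. ∎

**Lemma 3.** *Suppose Assumption 5 holds. Let $g_0(x)$ and $w(x,z)$ be measurable and bounded by $1/4$ on $\mathcal S$. Divide each fiber over a Borel set $\mathcal Z'$ into equal intervals $J$ of length at most $\ell$, their number being a bounded Borel function of $z$. Suppose that, on each such interval,*

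$$\Big|\int_Jw(x,z)q_2(x)\,dx\Big|\le\frac12\int_J|q_1+g_0q_2|\,dx\tag{D.1}$$

*for all polynomials $q_1,q_2$ of degree less than $K$.*

*Then there is a function $\psi$, with $|\psi|\le1/2$ and $\psi=0$ for $z\notin\mathcal Z'$, such that $f_\pm=(1\mp\psi)/|\mathcal S|$ are densities on $\mathcal S$ with the following property. If $(X^*,Z)\sim f_\pm$, $Y\in\{-1,1\}$ and $E[Y|X^*,Z]=g_0\pm w$, then the densities $p_\pm$ of $(Y,X,Z)$ satisfy*

$$\sum_{y=\pm1}\int_{\mathcal Z'}\int|p_+-p_-|\,dx\,dz\le\frac{2\ell^K\|f_\epsilon^{(K)}\|_1}{K!}.$$

*Proof.* Let $\mathcal S'$ be the part of $\mathcal S$ over $\mathcal Z'$. Consider the subspace of $L_1(\mathcal S')$ formed by the functions $q_1+g_0q_2$, where $q_1,q_2$ are polynomials in $x$ of degree less than $K$ on each $J$. Their coefficients may be any bounded measurable functions of $z$ and of the position of $J$ in its fiber.

By (D.1), the functional $q_1+g_0q_2\mapsto\int_{\mathcal S'}wq_2$ is well defined and has norm at most $1/2$. By the Hahn–Banach theorem, it is represented by some $\psi\in L_\infty(\mathcal S')$ with $|\psi|\le1/2$. Thus, for almost every $z$, both $\psi$ and $w-g_0\psi$ are orthogonal on each $J$ to all polynomials of degree less than $K$. In particular, $f_\pm$ integrate to one.

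The densities of $(Y,X^*,Z)$ are $(1+yg_0\pm yw)(1\mp\psi)/(2|\mathcal S|)$. Their difference is

$$\{-\psi+y(w-g_0\psi)\}/|\mathcal S|.$$

It is bounded by $1/|\mathcal S|$ and has the same orthogonality. Expand $f_\epsilon(x-x^*)$ in $x^*$ about the midpoint of $J$. The Taylor polynomial of degree $K-1$ contributes nothing to $p_+-p_-$. The remainder has $L_1(dx)$-norm at most $\ell^K\|f_\epsilon^{(K)}\|_1/K!$. Integrating over $\mathcal S'$ and summing over $y$ gives the bound. ∎

**Lemma 4.** *Let $\Gamma_\kappa(x)=\sum_{k=0}^\kappa2^{-3k/2}\cos(2^kx)$. For every $K$ there are $\Lambda\ge1$ and $c>0$, not depending on $\kappa$, such that*

$$\int_J|q_1+\Gamma_\kappa q_2|\ge c|J|^{3/2}\int_J|q_2|$$

*for all intervals with $\Lambda2^{-\kappa}\le|J|\le1$ and all polynomials $q_1,q_2$ of degree less than $K$.*

*Proof.* Put $\ell=|J|$ and normalize $\sup_J|q_2|=1$. Choose $\omega=2^j$, $0\le j\le\kappa$, with $\Lambda\le\omega\ell<2\Lambda$. Let $\chi$ be a fixed nonzero, nonnegative smooth function compactly supported in $(0,1)$, rescaled to $J$. Let $p$ be the least multiple of four exceeding $K$, and put

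$$\varphi=\omega^{-p}\{\chi q_2\cos(\omega x)\}^{(p)}.$$

Until $\Lambda$ is fixed, all constants depend only on $K$. By equivalence of norms on polynomials, $|q_2^{(i)}|\le C\ell^{-i}$ on $J$ and $\int\chi q_2^2\ge c\ell$. Hence $|\varphi|\le C$. Integrating by parts $p$ times gives $\int\varphi q_1=0$ and

$$\int\varphi\Gamma_\kappa q_2=\omega^{-p}\sum_{i=0}^{K-1}\binom pi\sum_{k=0}^\kappa2^{k(p-i-3/2)}\int\chi q_2q_2^{(i)}\cos(\omega x)\cos\Big(2^kx-\frac{i\pi}2\Big)dx.$$

If $k\ne j$, then $|2^k\pm\omega|\ge\max(2^k,\omega)/2$. After $p$ further integrations by parts, the inner integral is at most $C\ell^{1-i}\{\max(2^k,\omega)\ell\}^{-p}$ in absolute value. Since $p-i-3/2>0$, the resulting bounds decay geometrically on both sides of $k=j$. Their total is $O(\ell\omega^{-3/2}\Lambda^{-p})$.

The terms with $k=j$ and $i\ge1$ are $O(\ell\omega^{-3/2}\Lambda^{-i})$. The term with $k=j$ and $i=0$ equals

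$$\omega^{-3/2}\Big\{\frac12\int\chi q_2^2+O(\ell\Lambda^{-p})\Big\}.$$

For large fixed $\Lambda$, we conclude that $\int\varphi(q_1+\Gamma_\kappa q_2)\ge c\ell\omega^{-3/2}\ge c'\ell^{5/2}$. The claim follows from $|\varphi|\le C$ and $\int_J|q_2|\le\ell$. ∎

**Lemma 5.** *There are absolute constants $c,C>0$ such that, if $\omega|J|\ge CK^2$, then*

$$\int_J|q_1+q_2\cos\omega x|\ge c\int_J|q_2|$$

*for all polynomials $q_1,q_2$ of degree less than $K$.*

*Proof.* Divide $J$ into intervals $J'$ with lengths between $2\pi/\omega$ and $4\pi/\omega$. Each contains a full period, so for constants $\alpha,\beta$,

$$\int_{J'}|\alpha+\beta\cos\omega x|\ge c|J'|(|\alpha|+|\beta|).$$

Replacing $q_i$ by its mean on $J'$ changes it by at most $|J'|\int_{J'}|q_i'|$ in $L_1(J')$. Summing over $J'$ gives

$$\int_J|q_1+q_2\cos\omega x|\ge c\int_J(|q_1|+|q_2|)-\frac{C'}\omega\int_J(|q_1'|+|q_2'|).$$

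The $L_1$ Markov inequality of Hille, Szegő and Tamarkin (1937) states that $\int_J|q'|\le C''K^2|J|^{-1}\int_J|q|$ for polynomials of degree at most $K$, with $C''$ absolute. So the second term is at most half the first when $C$ is large. ∎
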